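# Slow Mixing in the Projected Pólya Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected Pólya tree is a nonparametric prior for circular data, fitted by a Gibbs sampler that alternates between a bivariate tree and latent radii. We bound the relaxation time $T$ of this sampler under normal centring, with depth $M$ and fixed branching parameters $\alpha m^\delta$, $\delta>1$. For the infinite tree and $n$ independent draws from any law rounded to a fixed finite grid, $\log T$ is almost surely of exact order $n^{1+1/\delta}$, and no sample gives a larger order. Under standard normal centring we also find the worst-case order of $\log T$, jointly in $n$ and $M\ge4$, over samples with a bounded number of distinct values. Under the same centring we construct a density with finite Kullback–Leibler divergence from the uniform for which the infinite tree has $\log T\ge cn/\log^2n$. The lower bounds hold for every sampler that updates the tree and the radii in turn by moves preserving the posterior.

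## 1 Introduction

Nieto-Barajas and Núñez-Antonio (2019) obtained a prior on circular densities by projecting a bivariate Pólya tree radially. They present the ease of posterior simulation as its advantage over other nonparametric models. Once each observed angle is given a latent radius the tree is conjugate, so one can alternate between the tree and the radii. Nieto-Barajas (2022) extended the model to higher dimensions and to regression. We ask how many iterations the sampler needs, and how much could be gained by improving its two steps.

Slow convergence has been proved for several other Bayesian algorithms. Mossel and Vigoda (2006) treated phylogenetic inference, Tosh and Dasgupta (2014) the Gibbs sampler for normal mixtures, and Ronen et al. (2022) and Kim and Ročková (2023) regression trees. Polynomial slowdowns were analysed by Johndrow et al. (2019) for binary data and by Ascolani et al. (2026) for mixture allocations. These results do not cover Pólya trees, and we know of no earlier quantitative bound for the sampler studied here.

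Let the level-$m$ parameter of the tree be $\alpha m^\delta$, with $\alpha>0$ and $\delta>1$ fixed, and let $T$ be the relaxation time. Put
$$D_n=\min(M,n^{1/\delta}),\qquad \Lambda=D_n^{1+\delta}\log(2n/D_n^{\delta}).$$
We prove the following.

1. For data rounded to a fixed grid, with each value that occurs having frequency bounded below, $\log T\ge cD_n^{1+\delta}-C$ (Proposition 3). Every sample satisfies $\log T\le Cn^{1+1/\delta}$ (Proposition 7). The infinite tree on rounded data is thus slower than exponential in $n$. For large finite $M$ and $n\ge M^{2+\delta}$, a bad start also makes the density estimate wrong by any prescribed factor for $\exp(cM^{1+\delta})$ iterations.

2. Under standard normal centring and for $M\ge4$, the largest value of $\log T$ over samples with at most $G$ distinct values lies between $c\Lambda-C$ and $CG\Lambda$ (Propositions 4 and 7). For $M=4$, $\alpha=2$, $\delta=1.1$, a setting used in the original article, suitable tied samples have $T>n^{24}$ for large $n$.

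3. Ties are not needed. Under standard normal centring there is a density, at finite Kullback–Leibler divergence from the uniform, for which almost surely $\log T\ge c\min(M^{1+\delta},n/\log^2n)$ for large $n$ and $M\ge C\log n$ (Proposition 6).

The cause is that latent points with nearly equal angles gather in one small cell. Moving the cluster requires a second chain of nested cells to be favoured at the same time, and the prior charges for each level of that chain. This resembles the metastability of condensed zero range processes (Beltrán and Landim, 2012).

Section 2 describes the sampler and proves two auxiliary results. Section 3 contains the lower bounds and Section 4 the upper bounds. Section 5 discusses what remains open.

We write $(a)_q=a(a+1)\cdots(a+q-1)$ and $\|U\|_q=(\mathrm E|U|^q)^{1/q}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\mathrm{Be}$ and $\mathrm{Dir}$ denote beta and Dirichlet laws. The positive constants $c,C$ may change between lines. Unless we say otherwise, they depend only on $\alpha$, $\delta$ and the centring measure.

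## 2 Projected Pólya tree

### 2.1 Model and sampler

Let $F_0=\mathrm N_2(\mu,I)$, $M\in\mathbb N\cup\{\infty\}$ and $a_m=\alpha m^\delta$. The *cells* of level $m$ are the $4^m$ products of left-open dyadic quantile intervals of the two marginals of $F_0$. Cells of level $M$ are *leaves*. Each cell of level $m-1<M$ distributes its mass among its four children by an independent $\mathrm{Dir}(a_m,a_m,a_m,a_m)$ vector. Let $Y$ collect these vectors, and let $Y_m(z)$ be the branching probability of the level-$m$ cell containing $z$. Put
$$h_l(z)=\prod_{l<m\le M}4Y_m(z),\qquad h=h_0,\qquad F(\mathrm dz)=h(z)F_0(\mathrm dz).$$
For an integer $q\ge1$ we have $\mathrm E(4Y_m)^q=\prod_{u<q}4(a_m+u)/(4a_m+u)\le\min(4,1+q/a_m)^q$. Hence
$$\|h_l(z)\|_q\le\exp\Big\{\sum_{l<m\le M}\min(\log4,\,q/a_m)\Big\}\le e^{CD_q}.\tag{1}$$
In particular, for $M=\infty$ the products converge almost surely and in every $L^q$.

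Let $\nu_\theta$ be the law on the ray of direction $\theta$ whose radius has density proportional to $rf_0(r\cos\theta,r\sin\theta)$, where $f_0$ is the density of $F_0$. Define
$$\xi_A(\theta)=\int_Ah\,\mathrm d\nu_\theta,\qquad \xi=\xi_{\mathbb R^2}.$$
The projected Pólya tree density is $f(\theta)=f_0(\theta)\xi(\theta)$, where $f_0(\theta)$ is the projected normal density.

Given angles $\theta_1,\dots,\theta_n$, we represent the latent radii by points $x=(x_1,\dots,x_n)$ on the corresponding rays. With $\nu=\bigotimes_i\nu_{\theta_i}$, the augmented posterior is
$$\pi(\mathrm dY,\mathrm dx)=Z^{-1}\prod_{i=1}^nh(x_i)\,\mathrm P(\mathrm dY)\,\nu(\mathrm dx).$$
The marginal of $x$ has $\nu$-density $W(x)/Z$, where $W(x)=\mathrm E\prod_ih(x_i)$. Given $Y$, the points $x_i$ are independent.

By the *tree given $s$ points* we mean the prior reweighted by the product of $h$ over those points. Its branching vectors are independent Dirichlet vectors, with the cell counts added to the parameters. Suppose $Q$ has level $l$ and its level-$m$ ancestor contains $n_m$ of the points. Regrouping beta moments shows that under this law
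$$\mathrm E\,F(Q)^q=\frac{(a_l+n_l)_q}{(4a_1+s)_q}\prod_{m=1}^{l-1}\frac{(a_m+n_m)_q}{(4a_{m+1}+n_m)_q}.\tag{2}$$
Each factor in the product is at most one and increases with $n_m$.

**Definition 1.** The *relaxation time* is
$$T=\sup_\psi\frac{\mathrm{Var}_\pi\,\psi(x)}{\mathcal E(\psi)},\qquad \mathcal E(\psi)=\mathrm E_\pi\mathrm{Var}\{\psi(x)\mid Y\},$$
where $\psi$ ranges over nonconstant square integrable functions. A sampler is *alternating* if each iteration moves $Y$ with $x$ fixed and then moves $x$ with $Y$ fixed, and both moves preserve $\pi$.

When both moves are exact conditional draws, $1/T$ is the spectral gap of the chain of latent points (Liu et al., 1994). The Metropolis-within-Gibbs algorithm of the original article is alternating for each value of its tuning parameter. In any stationary alternating sampler, the states $(Y,x)$ and $(Y,x')$ before and after the second move both have law $\pi$. Centring at $\mathrm E(\psi\mid Y)$ therefore gives
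$$\mathrm E\{\psi(x)-\psi(x')\}^2\le4\,\mathcal E(\psi).\tag{3}$$

Two elementary estimates will be used. Comparison with an integral gives
$$\lambda_L(k):=\sum_{m\le L}\log\frac{(4a_m)_k}{(a_m)_k}\le\sum_{m\le L}\{\log4+3a_m\log(1+k/a_m)\}.\tag{4}$$
Since $\sum_{m\le M}\log(M/m)\le M$, we also have, for $M\le n^{1/\delta}$,
$$\log(2n)+\sum_{m\le M}(a_m+1)\log(2+n/a_m)\le C\Lambda.\tag{5}$$

### 2.2 Bottlenecks and peaks

Our lower bounds use the standard bottleneck method (Levin and Peres, 2017, Chapter 7) in the following form.

**Proposition 1.** *Fix $k$ of the latent points, and disjoint sets $A,B$ whose union contains their rays. Let $N_A,N_B$ be the numbers of these points in $A$ and in $B$. Suppose that, for some integer $1\le j\le k/2$,*
$$j\,\pi(N=j)/\pi(N=0)\le\varepsilon\qquad\text{for }N=N_A\text{ and for }N=N_B.\tag{6}$$
*Then $T\ge1/(2\varepsilon)$. Any alternating sampler started from $\pi(\cdot\mid N=0)$ keeps $N<j$ for $t$ iterations with probability at least $1-4t\varepsilon$. For one of the two starts, its total variation distance from $\pi$ is at least $1/4$ for all $t\le1/(16\varepsilon)$.*

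*Proof.* Let $\psi=1\{N\ge j\}$, and let $x_{-i}$ denote all points but $x_i$. The variance of $\psi$ given $(Y,x_{-i})$ vanishes unless $x_i$ is one of the $k$ points and the others contribute exactly $j-1$ to $N$. It is therefore at most the conditional probability that $N=j$ and $x_i$ is counted. By the Efron–Stein inequality given $Y$,
$$\mathcal E(\psi)\le\sum_i\mathrm E_\pi\mathrm{Var}(\psi\mid Y,x_{-i})\le j\,\pi(N=j).$$
The starting law has density at most $1/\pi(N=0)$ with respect to $\pi$, so (3) and a union bound give the exit estimate.

The events $\{N_A<j\}$ and $\{N_B<j\}$ are disjoint, so one has probability at most $1/2$. For that choice $\mathrm{Var}_\pi\psi\ge\pi(N=0)/2$, and the distance from $\pi$ is at least $1/2-4t\varepsilon$. ⋄

The same count gives $\sum_i\mathrm E_\pi\mathrm{Var}(\psi\mid x_{-i})\le j\pi(N=j)$. The bottleneck therefore remains if the tree is integrated out and the radii are updated one at a time.

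The next result shows that $k$ equal angles produce a peak whose height is exponential in $D_k$.

**Proposition 2.** *Let $\Gamma\subset B$ be a segment of the ray of direction $\theta$, and let $1\le L\le M$. Consider the tree given $n-k$ points, none of which lies in a level-$L$ cell meeting $\Gamma$. Then*
$$\|\xi_B(\theta)\|_k\ge c\,\frac kn\,\nu_\theta(\Gamma)\,2^Le^{-\lambda_L(k)/k}.$$
*There are constants $\eta_0\in(0,1)$ and $b>0$ such that $2^Le^{-\lambda_L(k)/k}\ge e^{bD_k}$ when $L=\lceil\eta_0D_k\rceil$ and $D_k\ge C$.*

*Proof.* Both coordinates are monotone along a ray, so it meets at most $2^{L+1}$ cells of level $L$. One of them, $Q$, has $\nu_\theta(\Gamma\cap Q)\ge2^{-L-1}\nu_\theta(\Gamma)$. The subtree of $Q$ has its prior law. Hence the conditional mean of $\xi_B(\theta)$ given the first $L$ levels is at least $2^{L-1}\nu_\theta(\Gamma)F(Q)$. By (2),
$$\mathrm EF(Q)^k\ge\frac{(4a_1)_k}{(4a_1+n-k)_k}\,e^{-\lambda_L(k)}\ge(ck/n)^ke^{-\lambda_L(k)}.$$
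Jensen's inequality proves the first claim.

For the second, $a_m/k\le\alpha(2\eta_0)^\delta$ for $m\le L$. If $\eta_0$ is small and $k\ge8$, then (4) gives $\lambda_L(k)/k\le(L/2)\log2$. ⋄

## 3 Lower bounds

### 3.1 Rounded data

Directions are usually recorded on a grid, such as whole degrees or minutes of the day. As in the original article, the recorded values enter the likelihood as exact angles.

**Proposition 3.** *Fix distinct directions $\omega_1,\dots,\omega_G$ and $p>0$. Suppose the sample takes only these values, each at least $pn$ times. The constants below may also depend on $p$ and the $\omega_g$.*

*(i) For all $n$ and $M$, $\log T\ge cD_n^{1+\delta}-C$.*

*(ii) For every $K>1$ there are $M_K$ and $c_K>0$ with the following property. If $M_K\le M<\infty$ and $n\ge M^{2+\delta}$, there is a starting law from which the iterates $x^{(t)}$ of any alternating sampler satisfy*
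$$\mathrm E\{f(\omega_g)\mid x^{(t)}\}\le K^{-1}\,\mathrm E_\pi f(\omega_g)\qquad\text{for all }g\text{ and all }t\le\exp(c_KM^{1+\delta}),$$
*with probability at least $1-\exp(-c_KM^{1+\delta})$.*

*Proof.* (i) As $T\ge1$, we may assume that $D=D_n$ is large. Fix $r_0\in(0,1]$. Let $B$ be the union of the level-$l$ cells meeting the disc of radius $r_0/2$ about the origin, with $l$ so large that $B$ lies in the disc of radius $r_0$. Let $A$ be the complement of $B$. On each ray fix one compact segment in $A$ and one in $B$, both of positive length and avoiding the origin. Constants may depend on $r_0$.

Under $\pi_B=\pi(\cdot\mid N_A=0)$ the tree has density proportional to $\prod_i\xi_B(\theta_i)$ with respect to the prior. With norms taken under $\pi_B$, Hölder's inequality gives
$$\frac{\pi(N_A=j)}{\pi(N_A=0)}=\sum_{|S|=j}\mathrm E_{\pi_B}\prod_{i\in S}\frac{\xi_A(\theta_i)}{\xi_B(\theta_i)}\le\Big\{n\max_g\|\xi_A(\omega_g)\|_{2j}\,\max_g\|1/\xi_B(\omega_g)\|_{2j}\Big\}^j.\tag{7}$$

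Given $x\in B^n$, every level-$l$ cell of $A$ is empty. By (1) and (2), for $z\in A$ the conditional $L^{2j}$ norm of $h(z)$ is at most $4^l(a_l+2j)n^{-1}e^{Cj^{1/\delta}}$. Minkowski's inequality and averaging over $x$ yield
$$n\|\xi_A(\omega_g)\|_{2j}\le Ce^{Cj^{1/\delta}}.$$

Let $k\ge pn$ be the multiplicity of $\omega_g$. In terms of prior expectations,
$$\frac1{\mathrm E_{\pi_B}\xi_B(\omega_g)^{-k}}=\frac{\mathrm E\{\xi_B(\omega_g)^k\prod_{\theta_i\ne\omega_g}\xi_B(\theta_i)\}}{\mathrm E\prod_{\theta_i\ne\omega_g}\xi_B(\theta_i)}.$$
The right side is an average of $k$th moments of $\xi_B(\omega_g)$ under the tree given $n-k$ points on the other rays. For large $L$, the level-$L$ cells meeting our fixed segment meet no other ray. Since $D_k\ge p^{1/\delta}D$, Proposition 2 shows that for $2j\le pn$,
$$\|1/\xi_B(\omega_g)\|_{2j}\le\|1/\xi_B(\omega_g)\|_k\le C\exp(-bp^{1/\delta}D).$$

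Take $j=\lfloor(\eta D)^\delta\rfloor$ with $\eta$ small. Then $j$ times the bound in (7) is at most $\exp(-cD^{1+\delta})$. We only used that $A$ and $B$ are unions of level-$l$ cells containing a segment of each ray, so their roles can be exchanged. Proposition 1 proves (i).

(ii) Now $D=M$. Start from $\pi_B$. By Proposition 1, $N_A<j$ holds throughout the stated period with the stated probability. For such $x$ and for $z\in A$,
$$\mathrm E\{h(z)\mid x\}\le4^l\prod_{m>l}\min(4,1+j/a_m)\le4^l\,2^{M/2},$$
after decreasing $\eta$ if necessary.

Leaves in the unit disc have diameter at most $C2^{-M}$, and the radial density of $\nu_\theta$ is at most $Cr$. Thus $\xi_B(\theta)\le4^M\max_{Q}\nu_\theta(Q)\le C_0r_02^M$, where $Q$ runs over the leaves in $B$ and $C_0$ does not depend on $r_0$. Hence
$$\mathrm E\{\xi(\omega_g)\mid x\}\le C_0r_02^M+4^l2^{M/2}.$$

Let $\mathrm E'$ be the posterior expectation given only the observations different from $\omega_g$. Then
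$$\mathrm E_\pi\xi(\omega_g)=\frac{\mathrm E'\xi(\omega_g)^{k+1}}{\mathrm E'\xi(\omega_g)^k}\ge\{\mathrm E'\xi(\omega_g)^k\}^{1/k}\ge c_02^M.$$
The last step is Proposition 2 for the whole plane, with $L=M$ and the segment of radii $[1,2]$. It uses $\lambda_M(k)\le k$, which follows from (4) when $k\ge pM^{2+\delta}$ and $M$ is large. The constant $c_0$ does not depend on $r_0$. Choose $r_0<c_0/(2KC_0)$ and then $M_K$ large. ⋄

Independent draws from any law with finite support satisfy the hypothesis for all large $n$, almost surely. Part (ii) shows that the slow convergence is not confined to the latent radii. It reaches the Rao–Blackwellised estimate of the circular density.

### 3.2 The worst case at each depth

For fixed $M$ the bound in Proposition 3 does not grow with $n$. A growing bound is obtained by choosing a direction for which two locations of the cluster are equally likely.

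**Proposition 4.** *Let $\mu=0$ and $M\ge4$. For each $n$ there is a direction $\theta=\theta_{n,M}$ such that the sample $\theta_1=\dots=\theta_n=\theta$ has $\log T\ge c\Lambda-C$. If $M$ is finite and fixed, these samples satisfy*
$$\liminf_{n\to\infty}\frac{\log T}{\log n}\ge\gamma:=a_M+3\sum_{m=3}^{M-1}a_m-a_2.$$

*Proof.* Let $K\ge1$ be a large constant, fixed below. If $n<KM^\delta$, then $\Lambda\le D_n^{1+\delta}\log(2K)$, and Proposition 3 with $\theta=\pi/4$ suffices. Assume therefore that $s=n/M^\delta\ge K$.

With $v=\Phi^{-1}(3/4)$, split the first quadrant into
$$A=\{z_1>0,\ 0<z_2\le v\},\qquad B=\{z_1>0,\ z_2>v\}.\tag{8}$$
Each set consists of two cells of level 2. Put
$$U_A=\frac{\xi_A(\theta)}{F(A)}=\sum_{\text{leaves }Q\subset A}4^M\nu_\theta(Q)F(Q\mid A),$$
and define $U_B$ likewise. By Dirichlet aggregation, $U_A$, $U_B$, $F(A\cup B)$ and $F(A\mid A\cup B)\sim\mathrm{Be}(2a_2,2a_2)$ are independent. Hence
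$$\pi(N_A=j)\propto w_jw_{n-j}\,\mathrm EU_A^j\,\mathrm EU_B^{n-j},\qquad w_j=(2a_2)_j/j!\asymp(j+1)^{2a_2-1}.$$

*Choice of $\theta$.* The moments $\mathrm EU_A^n$ and $\mathrm EU_B^n$ are continuous in $\theta\in(0,\pi/2)$. As $\theta\to0$ the second tends to zero, while the first is at least $\{8\nu_\theta(A)\}^n\to8^n$.

As $\theta\to\pi/2$, the $\nu_\theta$-mass of a leaf $J_1\times J_2$ tends to $\int_{J_2}re^{-r^2/2}\mathrm dr$ if the leaf touches the vertical axis, and to zero otherwise. All the intervals $J_2$ have the same normal probability, so this integral increases strictly with height. Shifting row indices by $2^{M-2}$ maps the leaves of $A$ to those of $B$ and preserves the joint law of their conditional masses. Thus $\mathrm EU_B^n>\mathrm EU_A^n$ near $\pi/2$. We choose $\theta$ with $\mathrm EU_A^n=\mathrm EU_B^n$.

*The bottleneck.* Let $u$ be the largest coefficient $4^M\nu_\theta(Q)$ in $U_A$. Let $V$ be the conditional mass, given $A$, of the leaves that meet the ray. Then $U_A\le uV$. Keeping only a maximising leaf $Q$ gives $\mathrm EU_A^n\ge u^n\mathrm EF(Q)^n=u^ne^{-\lambda_M(n)}$.

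Take $j=\lfloor\epsilon n\rfloor$ with $0<\epsilon<1/2$. Using $\mathrm EU_B^{n-j}\le(\mathrm EU_B^n)^{1-j/n}$, the choice of $\theta$, and (4)–(5), we obtain
$$\frac{j\,\pi(N_A=j)}{\pi(N_A=0)}\le Cn^{2a_2}\frac{\mathrm EU_A^j}{(\mathrm EU_A^n)^{j/n}}\le Cn^{2a_2}e^{C\epsilon\Lambda}\,\mathrm EV^j.\tag{9}$$
This inequality and the two estimates below hold equally with $B$ in place of $A$.

*A bound uniform in $M$.* The ray misses at least one child of each cell. Mark one such child in every cell. By induction upwards from the leaves, $V$ is at most the maximum, over leaves meeting the ray, of $\prod_{m=3}^M(1-Y'_m)$. Here $Y'_m$ is the branching probability of the marked sibling of the leaf's level-$m$ ancestor. Therefore
$$\mathrm EV^j\le2^{M+1}\prod_{m=3}^M\frac{(3a_m)_j}{(4a_m)_j}\le2^{M+1}\prod_{m=3}^M\Big(1+\frac j{4a_m}\Big)^{-a_m}.$$
Put $\bar a=\sum_{m=3}^Ma_m$. Then $\bar a\asymp M^{1+\delta}$ and $\bar a\ge a_3+a_4\ge7a_2/2$. If $K\ge1/\epsilon$, the logarithm of (9) is at most
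$$-\tfrac37\,\bar a\log s+C\epsilon\,\bar a\log(2s)+C_\epsilon\,\bar a.$$
This is at most $-c\Lambda$ when $\epsilon$ is small and then $K$ is large. Proposition 1 gives the first claim.

*The exponent for fixed $M$.* Constants may now depend on $M$. For a cell $Q$, let $O_Q$ be the conditional mass, given $Q$, of the leaves missed by the ray. At level $M-1$ this variable dominates a $\mathrm{Be}(a_M,3a_M)$ variable, so $\mathrm P(O_Q\le t)\le Ct^{a_M}$.

Suppose that $\mathrm P(O_Q\le t)\le Ct^\beta$ for all cells of a level $m<M$, with $\beta\ge a_M$. Since $\beta>a_m$, we have $\mathrm EO_Q^{-a_m}\le C$. For a parent cell, $O=\sum_{i=1}^4Y^{(i)}O^{(i)}$, where the sum is over its children. At least one weight is at least $1/4$, say $Y^{(1)}$. Then $O\le t$ forces $O^{(1)}\le4t$ and $Y^{(i)}\le t/O^{(i)}$ for $i>1$. On $\{Y^{(1)}\ge1/4\}$ the other three weights have density at most $C\prod_{i>1}y_i^{a_m-1}$. By independence, $\mathrm P(O\le t)\le Ct^{\beta+3a_m}$.

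At level 2 the exponent is therefore $\gamma+a_2$. The same step for the two cells forming $A$ gives $\mathrm P(1-V\le t)\le Ct^{\gamma+2a_2}$. Consequently $\mathrm EV^j\le\mathrm Ee^{-j(1-V)}\le Cj^{-\gamma-2a_2}$. For large $n$, (9) is then at most $C_\epsilon n^{-\gamma+C\epsilon}$. The direction $\theta$ does not depend on $\epsilon$, so we may let $\epsilon\to0$. ⋄

The setting $\mu=0$, $M=4$, $\alpha=2$, $\delta=1.1$ gave the best fit in the simulation study of Nieto-Barajas and Núñez-Antonio (2019). It has $\gamma=24.99\ldots$

### 3.3 Continuous data

A narrow isolated group of observations behaves like a tie, whatever the rest of the sample is.

**Proposition 5.** *Let $\mu=0$. There is a constant $C_1$ with the following property. Suppose that $k$ of the $n$ observations lie in an arc $I\subset[\pi/6,\pi/3]$ of length at most $e^{-C_1D_k}$, and that the others are at distance at least $1/n$ from $I$. If $D_k\ge C_1\log(2n)$, then $\log T\ge cD_k^{1+\delta}$.*

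*Proof.* Write $D=D_k$. The constant $C_1$ is chosen last, so $D$ and $n$ are large. We verify (6) for the sets (8), counting only the $k$ points with directions in $I$.

The level-$m$ factor of $W(x)$ is a product of $n$ terms of the form $4(a_m+i)/(4a_m+i')$ with $0\le i\le i'<n$. Its logarithm is at most $n^2/a_m$ in absolute value. Deleting the levels beyond $\lceil n^{2/(\delta-1)}\rceil$ therefore changes the density of $x$ by a bounded factor, and it leaves $D$ unchanged. So we may assume $M\le n^C$.

Fix the other $n-k$ latent points. All expectations and norms below refer to the tree given these points. Consider the cells of level at least 2 in the first quadrant that are leaves or contain none of these points, and call the maximal ones *terminal*. The terminal cells partition $A$ and $B$. Their subtrees have the prior law and are independent of each other and of the terminal masses. For a terminal cell $Q$ of level $l$, put
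$$\zeta_Q(\theta)=4^l\int_Qh_l\,\mathrm d\nu_\theta.$$
Then $\xi_A=\sum_{Q\subset A}F(Q)\zeta_Q$, and similarly for $B$.

*Step 1: $\mathrm E\zeta_Q(\theta)=4^l\nu_\theta(Q)\le n^C$ for $\theta\in I$.* This is clear if $l=2$ or if the ray misses $Q$. Otherwise the parent $Q'$ of $Q$ meets the ray and contains one of the fixed points. So $\log(z_2/z_1)$ varies by at least $2/n$ on $Q'$, and one side $J$ of $Q'$ has endpoints $s<t$ with $\log(t/s)\ge1/n$. We claim that
$$y\phi(y)\le C(n+M)\int_J\phi\qquad(y\in J).$$
If $ye^{-1/(2n)}\ge s$, integrate over $[ye^{-1/(2n)},y]$. If not, then $y\le2s$, and $s^2\le2M\log2$ because $1-\Phi(s)\ge2^{-M}$. In that case $[y,y+y/(2n+M)]$ lies in $J$, and $\phi\ge c\phi(y)$ on this interval. This proves the claim.

Under $F_0(\cdot\mid Q')$ the variables $\log z_1$ and $\log z_2$ are independent, and one of them has density at most $C(n+M)$. The same bound holds for their difference, and so for the density of the angle on $I$. At $\theta$ the latter density equals $4^{l-1}\nu_\theta(Q')/(2\pi)$, which proves Step 1.

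*Step 2: $\|\zeta_Q(\theta)-\zeta_Q(\theta')\|_k\le n^Ce^{bD/2}$ for $\theta,\theta'\in I$.* Choose a constant $K>1$ such that $\sum_{m>Kk^{1/\delta}}k/a_m\le bk^{1/\delta}/2$ for all $k$. If $l\ge KD$, then $D=k^{1/\delta}$, and Step 1 and (1) bound each of the two terms separately.

If $l<KD$, put $L=\min(M,\lceil K'D\rceil)$ for a constant $K'>K$. Let $\tilde\zeta_Q$ be $\zeta_Q$ with the levels beyond $L$ deleted. When $L=M$ the two coincide. When $L<M$, their difference at $\theta$ is a sum over the level-$L$ cells $R\subset Q$ of terms $X_R$ that are independent and centred given the first $L$ levels. By (1), $\|X_R\|_k\le4^le^{CD}\nu_\theta(R)$.

The Marcinkiewicz–Zygmund inequality gives $\|\sum X_R\|_k\le C\sqrt k\,(\sum\|X_R\|_k^2)^{1/2}$. Under $\nu_\theta$ the first coordinate has density at most $4ye^{-2y^2/3}\le C\phi(y)$, so $\nu_\theta(R)\le C2^{-L}$. Thus, for $K'$ large,
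$$\|\zeta_Q(\theta)-\tilde\zeta_Q(\theta)\|_k\le C\sqrt k\,4^{KD}e^{CD}2^{-L/2}\le\sqrt k.$$

Next couple $\nu_\theta$ and $\nu_{\theta'}$ through a common radius $r$. Since $\log r$ has a bounded density, each grid line separates the two points with probability at most $C|I|$. The integrand defining $\tilde\zeta_Q$, including the factor $4^l$, is constant on level-$L$ cells and at most $4^L$. Hence $|\tilde\zeta_Q(\theta)-\tilde\zeta_Q(\theta')|\le C8^L|I|\le1$ for $C_1$ large. This proves Step 2.

*Step 3.* From now on $i$ ranges over the observations in $I$. Put $H=\max_i\|\xi_B(\theta_i)\|_k$. Apply Proposition 2 to the segment of radii $[2,3]$; for $A$ one uses $[1/4,1/2]$. Cells of level $\lceil\eta_0D\rceil$ meeting this segment subtend an angle at most $C2^{-\eta_0D}<1/n$, so they contain no fixed point. Therefore $H\ge ce^{bD}/n$.

The terminal masses sum to at most one. Step 2 and Minkowski's inequality, given these masses, yield $\|\xi_B(\theta)-\xi_B(\theta')\|_k\le n^Ce^{bD/2}\le H/(2k)$. Replacing the factors one at a time by the factor of largest norm and using Hölder's inequality, we get
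$$\mathrm E\prod_i\xi_B(\theta_i)\ge H^k/2.$$

Given the terminal masses and the subtrees in $B$, Step 1 and (1) bound the $L^j$ norm of $\xi_A(\theta_i)$ by $n^Ce^{Cj^{1/\delta}}$. So, for $|S|=j$,
$$\mathrm E\prod_{i\in S}\xi_A(\theta_i)\prod_{i\notin S}\xi_B(\theta_i)\le\big(n^Ce^{Cj^{1/\delta}}\big)^jH^{k-j}.$$
Sum over the at most $n^j$ sets $S$ and then average over the fixed points. This gives
$$\pi(N_A=j)\le2\big(n^Ce^{Cj^{1/\delta}-bD}\big)^j\,\pi(N_A=0).$$
The same holds for $N_B$. With $j=\lfloor(\eta D)^\delta\rfloor$, $\eta$ small and $C_1$ large, (6) holds with $\varepsilon=\exp(-cD^{1+\delta})$. ⋄

Averaging over independent cells along a line, as in Step 2, is the device used by Peres and Rams (2016) and Shmerkin and Suomala (2018) to prove continuity of projected random measures. We now construct densities whose samples satisfy Proposition 5.

**Proposition 6.** *Let $\mu=0$ and let the observations be independent.*

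*(i) There is a density $f^*$ with $\int f^*\log(2\pi f^*)<\infty$ under which, almost surely, for all large $n$ and all $M\ge C_1\log(2n)$,*
$$\log T\ge c\min(M^{1+\delta},\,n/\log^2n).$$

*(ii) For each integer $d$ there are smooth densities $f_n^*$, with derivatives up to order $d$ bounded uniformly in $n$, with the following property. For a sample of size $n$ from $f_n^*$ and $M\ge\log n$, we have $\log T\ge c_d(\log n)^{1+\delta}$ with probability tending to one.*

*Proof.* (i) For $t\ge3$ put $k_t=c_0(2^t/t^2)^{\delta/(1+\delta)}$ and $p_t=2^{-t}k_t$, with $c_0$ chosen so that $\sum p_t=1$. Let $f^*$ spread mass $p_t$ uniformly on the arc $I_t$ with centre $\pi/6+1/t$ and length $t^{-3}\exp\{-C_1(2k_t)^{1/\delta}\}$. The arc $I_t$ is at distance at least $c/t^2$ from the others. The divergence is at most $C\sum_tp_t(k_t^{1/\delta}+\log t)$, which is finite because $p_tk_t^{1/\delta}=C/t^2$.

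Suppose $2^{t-1}<n\le2^t$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for large $n$ the number of observations in $I_t$ lies in $[k_t/3,2k_t]$. Apply Proposition 5 to $I_t$.

(ii) Put $k_n=(\kappa\log n)^\delta$ and $\ell_n=\exp\{-C_1(2k_n)^{1/\delta}\}$, with $0<\kappa\le1/2$. Give mass $k_n/n$ to a smooth bump rescaled to an arc of length $\ell_n$ about $\pi/4$. Give the remaining mass to a fixed smooth density in the third quadrant. For small $\kappa$ the quantity $k_nn^{-1}\ell_n^{-d-1}$ is bounded, and so are the derivatives.

With probability tending to one, the arc contains $k\in[k_n/2,2k_n]$ observations. Their latent points and the subtree of the first quadrant have the same posterior law as if the other observations were absent. Proposition 5 therefore applies with sample size $k$ and $D_k=k^{1/\delta}$. ⋄

Finite divergence is the condition placed on $f^*$ in the consistency result of Nieto-Barajas and Núñez-Antonio (2019, Proposition 1). Part (i) shows that it allows an almost exponential relaxation time. Part (ii) shows that, at logarithmic depth, no polynomial bound holds uniformly over densities with a given finite number of bounded derivatives.

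## 4 Upper bounds

We now show that the orders in Section 3.2, and in Section 3.1 for deep trees, cannot be increased. The second part of the proof uses random canonical paths (Sinclair, 1992). They lead to a maximum likelihood mixture with small support (Lindsay, 1983), and their cost is bounded by a Dirichlet coding inequality of the type in Krichevsky and Trofimov (1981).

**Proposition 7.** *For every sample and every $M$, $\log T\le Cn^{1+1/\delta}$. If the sample has at most $G$ distinct values, then $\log T\le CG\Lambda$.*

*Proof.* Put $R(x)=\prod_ih(x_i)$ and $\mathcal L=\prod_i\xi(\theta_i)$, so that $Z=\mathrm E\mathcal L$. Both $\mathrm{Var}_\pi\psi$ and $\mathcal E(\psi)$ are integrals of $\{\psi(x)-\psi(x')\}^2/2$ against $\nu\otimes\nu$. Their weights are $W(x)W(x')/Z^2$ and $\mathrm E\{R(x)R(x')/\mathcal L\}/Z$, respectively. The Cauchy–Schwarz and Jensen inequalities give
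$$T\le\sup_{x,x'}\frac{W(x)W(x')}{\{\mathrm E\sqrt{R(x)R(x')}\}^2}\le\sup_x\Big\{\frac{\mathrm ER(x)}{\exp\mathrm E\log R(x)}\Big\}^2.\tag{10}$$

The digamma function at $a$ lies between $\log a-1/a$ and $\log a$. Put $\sigma=\sum_m1/a_m<\infty$. Under the prior, or under the tree given any points, it follows that
$$\mathrm E\log h(z)\ge\log\mathrm Eh(z)-\sigma.$$
Hölder's inequality and (1) give $\mathrm ER(x)\le\exp(Cn^{1+1/\delta})$, so (10) proves the first claim. Applying (10) to the single point $x_i$, under the tree given $x_{-i}$, also yields
$$\mathrm E_\pi\mathrm{Var}(\psi\mid x_{-i})\le e^{2\sigma}\,\mathrm E_\pi\mathrm{Var}(\psi\mid Y,x_{-i})\le e^{2\sigma}\mathcal E(\psi).\tag{11}$$

For the second claim it remains to treat $M\le n^{1/\delta}$. Let the distinct values $\omega_g$ have multiplicities $k_g$. Among probability densities with respect to $F_0$ that are constant on leaves, let $\hat h$ maximise $\prod_i\hat\xi(\theta_i)$, where $\hat\xi(\theta)=\int\hat h\,\mathrm d\nu_\theta$. By Carathéodory's theorem we may take $\hat h$ supported on at most $G+1$ leaves. Write $\varrho_g=\xi(\omega_g)/\hat\xi(\omega_g)$. Maximality and its first-order condition give, for every tree,
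$$\prod_g\varrho_g^{k_g}\le1,\qquad\sum_gk_g\varrho_g\le n.\tag{12}$$

*A coding inequality.* We claim that for $0\le\tau<1$ and all $z=(z_1,\dots,z_n)$,
$$\mathrm E\prod_i\{(1-\tau)h(z_i)+\tau\hat h(z_i)\}\le e^{CG\Lambda}W(z).\tag{13}$$
The density $(1-\tau)h+\tau\hat h$ has the same branching vectors as $h$, except at ancestors of the supporting leaves. There are at most $G+1$ such cells at each level. The likelihood factorises over cells, and at an exceptional cell we bound its factor by the maximum over the simplex.

Let that cell have parameter $a$, child counts $n_1,\dots,n_4$ and maximiser $y$, and put $\epsilon=a/(a+n)$. On the event that $Y^{(i)}\ge(1-\epsilon)y_i$ for all four children,
$$\prod_i(Y^{(i)})^{n_i}\ge e^{-a}\prod_iy_i^{n_i}.$$
Parametrise this event as $(1-\epsilon)y+\epsilon u$, with $u$ in the simplex. Its probability is then seen to be at least $\epsilon^{4a-1}$ if $a\ge1$, and at least $c\epsilon^3$ if $\alpha\le a<1$. So the maximum exceeds the prior mean of the factor by a factor of at most $\exp\{C(a+1)\log(2+n/a)\}$. Now (5) gives (13).

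*The paths.* Draw $x$ from $\pi$. Independently draw $x'_1,\dots,x'_n$, where $x'_i$ has law $\hat h\,\mathrm d\nu_{\theta_i}/\hat\xi(\theta_i)$. Order each group of tied observations uniformly at random, and give the $u$th member of group $g$ the time $(u-1)/k_g$. Replace $x_i$ by $x'_i$ one index at a time in order of these times, breaking ties by $g$.

At each stage the set $S$ of replaced indices is uniform among sets with certain fixed group sizes $s_g$. These satisfy $tk_g\le s_g\le tk_g+1$ for some $t\in[0,1-1/n]$. By (12),
$$\prod_g\varrho_g^{s_g}=\Big(\prod_g\varrho_g^{k_g}\Big)^t\prod_g\varrho_g^{s_g-tk_g}\le n^G.$$
Given $S$, the current configuration therefore has $\nu$-density at most
$$Z^{-1}n^G\prod_{i\in S}\hat h(z_i)\;\mathrm E\prod_{i\notin S}h(z_i).$$

Put $\tau=t+1/(2n)$. The integer $s_g$ is within 2 of a mode of the binomial law with parameters $(k_g,\tau)$. That mode has probability at least $1/(n+1)$, and consecutive probabilities differ by a factor of at most $2n^2$. Hence
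$$\mathrm P(S)=\prod_g\binom{k_g}{s_g}^{-1}\le(2n)^{CG}\,\tau^{|S|}(1-\tau)^{n-|S|}.$$
Summing over $S$ and using (13) and (5), the law of the configuration at every stage is at most $e^{CG\Lambda}$ times the posterior law of $x$.

Let $\psi_i=\mathrm E_\pi(\psi\mid x_{-i})$. Consecutive configurations $z,z'$ differ in one coordinate, so
$$\{\psi(z)-\psi(z')\}^2\le2\sum_i(\psi-\psi_i)^2(z)+2\sum_i(\psi-\psi_i)^2(z').$$
Since $x'$ is independent of $x$, the Cauchy–Schwarz inequality along the path and (11) give
$$\mathrm{Var}_\pi\psi\le\mathrm E\{\psi(x)-\psi(x')\}^2\le4n^3e^{2\sigma+CG\Lambda}\,\mathcal E(\psi).$$
By (5), this proves the second claim. ⋄

Propositions 3 and 7 together give $\log T\asymp n^{1+1/\delta}$ for the infinite tree on rounded data. For $\delta=1.1$ the exponent is about $1.91$.

## 5 Concluding remarks

Each iteration of the projected Pólya tree sampler is simple, but ties and narrow peaks make the number of iterations very large. All our lower bounds come from Proposition 1. They therefore persist under any fixed tuning of the Metropolis step, under exact simulation of the radii, and under single-point updates with the tree integrated out. Samplers that move a cluster of radii together with its subtree fall outside this argument, and they are a natural candidate for a remedy.

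We have kept $\alpha$, $\delta$ and $\mu$ fixed, so hyper-priors on them are not covered. Neither is a likelihood that treats rounded angles as interval censored. The upper bounds concern exact conditional draws. Two questions remain open: the order of $T$ for unrounded samples from a fixed smooth positive density, and the worst case at finite depth when the number of distinct values is unbounded.
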